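# A Short Proof That Monotone APG Accumulates at Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F=f+g$ be coercive, with $\nabla f$ Lipschitz continuous and $g$ proper and lower semicontinuous. Li and Lin proved that their monotone accelerated proximal gradient method (APG) has bounded iterates and accumulates only at critical points of $F$. We prove this with one inequality and one passage to the limit. The proof needs no sufficient decrease, no vanishing of the steps and no subdifferential calculus.

The problem under study is

$$\min_{x\in\mathbb R^n}F(x)=f(x)+g(x),\tag{1}$$

where neither function has to be convex and $g$ may be discontinuous or take the value $+\infty$.

The main theorem of Li and Lin [1, Theorem 1] is proved below as Theorem 1, with no added hypothesis. The proof also admits the stepsize $1/L$ and gives stationarity in the stronger Fréchet sense. It joins a surrogate inequality found in Mairal [2] to a limit argument of Razaviyayn, Hong and Luo [3]. Our contribution is to observe that the two together require only lower semicontinuity, and so replace the usual analysis entirely.

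For completeness, we then derive the other convergence results of [1] from the same surrogate, numbered as in its supplementary material. There we make explicit three conditions that the proofs in [1] use:

- Theorem 3 assumes the Kurdyka–Łojasiewicz (KL) property of $F$ itself.
- Line searches start from stepsizes bounded away from zero.
- The nonmonotone method starts in $\operatorname{dom}g$.

Theorem 1 needs none of these.

## 1 Preliminaries

### 1.1 Basic Assumptions

Throughout, $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, and $g:\mathbb R^n\to(-\infty,+\infty]$ is proper and lower semicontinuous. Except in Theorem 2, $F$ is also coercive: it is bounded below, and $F(x)\to\infty$ as $\|x\|\to\infty$. Thus $F$ is lower semicontinuous and has bounded sublevel sets.

Integrating $\nabla f$ along a segment gives the usual estimate

$$|f(u)-f(x)-\langle\nabla f(x),u-x\rangle|\le\frac L2\|u-x\|^2.\tag{2}$$

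### 1.2 Subdifferentials

**Definition 1** [4] For $x\in\operatorname{dom}F$, the Fréchet subdifferential $\hat\partial F(x)$ consists of the vectors $\xi$ with

$$\liminf_{u\to x,\ u\ne x}\frac{F(u)-F(x)-\langle\xi,u-x\rangle}{\|u-x\|}\ge0.$$

The limiting subdifferential $\partial F(x)$ consists of the limits of vectors $\xi_j\in\hat\partial F(u_j)$ with $u_j\to x$ and $F(u_j)\to F(x)$. The point $x$ is critical if $0\in\partial F(x)$.

Constant sequences show that $\hat\partial F(x)\subseteq\partial F(x)$.

### 1.3 Proximal Mapping

For $\alpha>0$, let $\operatorname{prox}_{\alpha g}(x)$ be the set of minimizers of $g+\frac1{2\alpha}\|\cdot-x\|^2$, and write

$$T_\alpha(x)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

Expanding the square shows that $T_\alpha(x)$ is the set of minimizers of the surrogate

$$Q(u)=f(x)+\langle\nabla f(x),u-x\rangle+\frac1{2\alpha}\|u-x\|^2+g(u).\tag{3}$$

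If $\alpha\le1/L$, then $Q\ge F$ by (2), so $Q$ is coercive and this set is nonempty. The algorithms may select any of its elements.

**Lemma 1** *If $\alpha>0$ and $p\in T_\alpha(x)$, then for every $u\in\mathbb R^n$,*

$$F(p)+\Big(\frac1{2\alpha}-\frac L2\Big)\|p-x\|^2\le F(u)+\Big(\frac1{2\alpha}+\frac L2\Big)\|u-x\|^2.\tag{4}$$

This is a version of [2, Lemma 2.1].

**Proof** By (2), the left side is at most $Q(p)$ and the right side is at least $Q(u)$. Since $p$ minimizes $Q$, we have $Q(p)\le Q(u)$. ∎

### 1.4 KL Inequality

The next notion is used only in Theorem 3.

**Definition 2** [5] Let $C>0$ and $\theta\in(0,1]$. The function $F$ has the KL property at $\bar x$ with desingularizing function $\varphi(t)=\frac C\theta t^\theta$ if there is $\varepsilon>0$ such that

$$C\,(F(u)-F(\bar x))^{\theta-1}\operatorname{dist}(0,\partial F(u))\ge1$$

whenever $\|u-\bar x\|<\varepsilon$ and $F(\bar x)<F(u)<F(\bar x)+\varepsilon$.

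## 2 Monotone APG

Algorithm 1 is the method of [1], except that the stepsizes may equal $1/L$.

**Algorithm 1** (monotone APG with fixed stepsize)

Choose $x_0\in\mathbb R^n$ and $\alpha_x,\alpha_y\in(0,1/L]$. Set $z_1=x_1=x_0$, $t_0=0$ and $t_1=1$. For $k=1,2,\dots$, compute

$$y_k=x_k+\frac{t_{k-1}}{t_k}(z_k-x_k)+\frac{t_{k-1}-1}{t_k}(x_k-x_{k-1}),\tag{5}$$

$$z_{k+1}\in T_{\alpha_y}(y_k),\qquad v_{k+1}\in T_{\alpha_x}(x_k),\tag{6}$$

$$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\tag{7}$$

$$x_{k+1}=\begin{cases}z_{k+1},&\text{if }F(z_{k+1})\le F(v_{k+1}),\\ v_{k+1},&\text{otherwise.}\end{cases}\tag{8}$$

**Theorem 1** *Under the assumptions of Section 1.1, the sequences $\{x_k\}$ and $\{v_k\}$ of Algorithm 1 are bounded. Every accumulation point $x^*$ of $\{x_k\}$ satisfies $0\in\hat\partial F(x^*)\subseteq\partial F(x^*)$.*

**Proof** By (8), Lemma 1 and $L\le1/\alpha_x$,

$$F(x_{k+1})\le F(v_{k+1})\le F(u)+\frac1{\alpha_x}\|u-x_k\|^2\qquad\text{for all }u.\tag{9}$$

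Since $v_2\in\operatorname{dom}g$, the choice $u=x_k$ gives

$$\infty>F(v_2)\ge F(x_2)\ge F(v_3)\ge F(x_3)\ge\cdots.$$

By coercivity, both sequences are bounded and these values have a finite limit $F^*$.

Fix $u$ and let $k\to\infty$ along a subsequence with $x_k\to x^*$. Lower semicontinuity and (9) give, respectively, the two inequalities

$$F(x^*)\le F^*\le F(u)+\frac1{\alpha_x}\|u-x^*\|^2.\tag{10}$$

Hence $\dfrac{F(u)-F(x^*)}{\|u-x^*\|}\ge-\dfrac{\|u-x^*\|}{\alpha_x}$ for all $u\ne x^*$, and $0\in\hat\partial F(x^*)$ by definition. ∎

Taking $u=x^*$ in (10) also shows that $F(x^*)=F^*$ at every accumulation point.

**Difference with the earlier proofs.** The proof in [1] has five stages:

1. Establish a decrease proportional to $\|v_{k+1}-x_k\|^2$.
2. Sum these decreases to get $v_{k+1}-x_k\to0$.
3. Use Fermat's rule and the sum rule to find a vanishing subgradient at $v_{k+1}$.
4. Prove that $g(v_{k+1})\to g(x^*)$ along a subsequence.
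5. Apply the closedness property of $\partial F$.

De Marchi [6] follows this route under weaker smoothness assumptions. The shortest earlier proof we know that is written for a general lower semicontinuous $g$ is that of Pauwels [7, Lemma 3 and Theorem 4]. It treats the plain proximal gradient method with stepsize below $1/L$, and it already reaches the quadratic lower bound in (10). It keeps stages 1 and 2, proves that the proximal mapping has a closed graph, and deduces that $x^*$ is a fixed point.

The proof above uses none of the five stages and no closed graph lemma. In fact, stages 1 and 2 can fail under its hypotheses. Following [8, Example 3.3], take $f(x)=x^2/2$ on $\mathbb R$, let $g$ be the indicator function of $\{-1,1\}$, and set $\alpha_x=\alpha_y=1=1/L$. Then $T_1(x)=\{-1,1\}$ for every $x$. Starting from $x_0=1$, we may choose $z_{k+1}=v_{k+1}=-x_k$. The objective stays constant, while $|v_{k+1}-x_k|=2$ for all $k$.

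The idea of taking the limit with a fixed comparison point $u$ comes from majorization-minimization; see [3, Theorem 1], and [9] for a framework with closed, extended-valued objectives. The theorem in [3] assumes a jointly continuous surrogate on a closed convex set, which excludes the $\ell_0$ penalty and the Stiefel constraint. It shows that the limit minimizes its own surrogate, and then compares directional derivatives. In (9), the surrogate is eliminated *before* the limit is taken. Only a monotone sequence and a quadratic then depend on $k$, so continuity of the surrogate is not needed, and stationarity can be read off from (10).

We now turn to the rates.

**Theorem 2** *Let $f$ and $g$ be convex, and let $x^*$ minimize $F$; coercivity is not required. Then Algorithm 1 satisfies, for $N\ge1$,*

$$F(x_{N+1})-F(x^*)\le\frac{2\|x_0-x^*\|^2}{\alpha_y(N+1)^2}.$$

This is essentially a result of Beck and Teboulle [10]. The argument below is the standard one, as in [11], and we claim nothing new in it.

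**Proof** With $x=y_k$ and $\alpha=\alpha_y$, the surrogate $Q$ is $1/\alpha_y$-strongly convex and satisfies $F\le Q\le F+\frac1{2\alpha_y}\|\cdot-y_k\|^2$. Its minimizer is $z_{k+1}$, and $F(x_{k+1})\le F(z_{k+1})$. Therefore

$$F(x_{k+1})+\frac{\|u-z_{k+1}\|^2}{2\alpha_y}\le F(u)+\frac{\|u-y_k\|^2}{2\alpha_y}.\tag{11}$$

Put $w_k=t_{k-1}z_k-(t_{k-1}-1)x_{k-1}$ and $e_k=F(x_k)-F(x^*)$, and choose $u=(1-1/t_k)x_k+x^*/t_k$. Then $t_k(u-z_{k+1})=x^*-w_{k+1}$, and (5) gives $t_k(u-y_k)=x^*-w_k$.

Subtract $F(x^*)$ from (11) and multiply by $t_k^2$. Convexity and $t_k^2-t_k=t_{k-1}^2$ give

$$t_k^2e_{k+1}+\frac{\|x^*-w_{k+1}\|^2}{2\alpha_y}\le t_{k-1}^2e_k+\frac{\|x^*-w_k\|^2}{2\alpha_y}.$$

For $k=1$ we have $u=x^*$, so the term with $e_1$ is absent. Since $w_1=x_0$ and $t_N\ge(N+1)/2$, the claim follows. ∎

**Theorem 3** *In Theorem 1, let $\alpha_x<1/L$, and let $F$ have the KL property with $\varphi(t)=\frac C\theta t^\theta$ at every accumulation point of $\{x_k\}$. Put*

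$$r_k=F(v_k)-F^*,\qquad d_1=\Big(\frac1{\alpha_x}+L\Big)^2\Big/\Big(\frac1{2\alpha_x}-\frac L2\Big),\qquad D=d_1C^2.$$

*Then there is $k_0$ such that the following hold for all $k>k_0$.*

1. *If $\theta=1$, then $F(x_k)=F^*$.*
2. *If $\theta\in[\frac12,1)$, then $F(x_k)-F^*\le\big(\frac D{1+D}\big)^{k-k_0}r_{k_0}$.*
3. *If $\theta\in(0,\frac12)$, then $F(x_k)-F^*\le\big(\frac{2D}{(1-2\theta)(k-k_0)}\big)^{1/(1-2\theta)}$.*

In [1], the KL property is stated for $f$ and $g$ but applied to $F$. The third bound there has $C/d_2$ in place of $2D$, with $0<d_2\le1/(2d_1C)$, so it follows from ours. We derive the same recurrence as [1, 12]. A limit then replaces their two subcases for $\theta<\frac12$.

**Proof** We know that $0\le F(x_k)-F^*\le r_k$ and that $r_k$ decreases to $0$. We may therefore assume that every $r_k$ is positive. For $k\ge3$, Lemma 1 with $u=x=x_{k-1}$ gives

$$\Big(\frac1{2\alpha_x}-\frac L2\Big)\|v_k-x_{k-1}\|^2\le r_{k-1}-r_k.\tag{12}$$

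By (3), $v_k$ minimizes $F+h$, where $h$ is differentiable and

$$\nabla h(u)=\nabla f(x_{k-1})-\nabla f(u)+(u-x_{k-1})/\alpha_x.$$

Definition 1 gives $-\nabla h(v_k)\in\hat\partial F(v_k)$. Together with (12), this yields

$$\operatorname{dist}(0,\partial F(v_k))^2\le d_1(r_{k-1}-r_k).$$

Moreover, $Cr_k^{\theta-1}\operatorname{dist}(0,\partial F(v_k))\ge1$ for all large $k$. Otherwise, some subsequence of points $v_k$ violating this inequality converges to a point $\bar x$. By (12), $\bar x$ is an accumulation point of $\{x_k\}$, so $F(\bar x)=F^*$. This contradicts the KL property at $\bar x$. Hence, for all large $k$,

$$r_{k-1}-r_k\ge r_k^{2-2\theta}/D.\tag{13}$$

*Case $\theta=1$.* Inequality (13) contradicts $r_k\to0$, so $r_k$ must eventually vanish.

*Case $\theta\in[\frac12,1)$.* Once $r_k\le1$, (13) gives $r_{k-1}\ge(1+1/D)r_k$. Iterating proves the bound.

*Case $\theta\in(0,\frac12)$.* Put $s=1-2\theta$ and $\varepsilon_k=r_k^s/D\to0$. Then (13) reads $r_{k-1}\ge(1+\varepsilon_k)r_k$, so

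$$r_k^{-s}-r_{k-1}^{-s}\ge\frac{1-(1+\varepsilon_k)^{-s}}{D\varepsilon_k}\longrightarrow\frac sD.$$

The left side is thus at least $s/(2D)$ for all $k$ beyond some $k_0$. Summing gives $r_k^{-s}\ge s(k-k_0)/(2D)$. ∎

### 2.1 Backtracking Line Search

Fix $\delta>0$ and $\rho\in(0,1)$. In the line search version, each step $p\in T_\alpha(x)$ in (6) begins with a trial value of $\alpha$. This value is multiplied by $\rho$ until

$$F(p)\le F(x)-\delta\|p-x\|^2.\tag{14}$$

We assume that the subproblems encountered have solutions, and that all trial values are at least some $\alpha_0>0$. The Barzilai–Borwein value $|s^Ts/s^Tr|$, where $s$ is a difference of points and $r$ the corresponding difference of gradients, is at least $1/L$ whenever it is defined. The alternative $|s^Tr/r^Tr|$ has to be truncated from below to meet our assumption. No lower bound is stated in [1], but its subgradient estimates rely on one.

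By Lemma 1 with $u=x$, the test (14) holds once $\alpha\le1/(L+2\delta)$. Each search therefore stops with

$$\alpha\ge\underline\alpha:=\min\{\alpha_0,\ \rho/(L+2\delta)\}.$$

With $M=\frac1{2\underline\alpha}+\frac L2$, Lemma 1 shows that every step with $\alpha\ge\underline\alpha$ satisfies

$$F(p)\le F(u)+M\|u-x\|^2+\frac L2\|p-x\|^2\qquad\text{for all }u.\tag{15}$$

**Corollary 1** *Under the assumptions of Section 1.1 and of this subsection, the conclusions of Theorem 1 hold for monotone APG with line search.*

**Proof** By (8) and (14), the values $F(v_2),F(x_2),F(v_3),\dots$ are again finite and nonincreasing. So both sequences are bounded, and

$$\delta\|v_{k+1}-x_k\|^2\le F(x_k)-F(x_{k+1})\to0.$$

Taking the limit in (15) with $(x,p)=(x_k,v_{k+1})$ gives (10), with $M$ in place of $1/\alpha_x$. ∎

## 3 Nonmonotone APG

The nonmonotone method of [1] tests $z_{k+1}$ against the running average of Zhang and Hager [13]. It computes $v_{k+1}$ only when the test fails.

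**Algorithm 2** (nonmonotone APG)

Choose $x_0\in\operatorname{dom}g$, $\eta\in[0,1)$ and $\delta>0$. Set $z_1=x_1=x_0$, $t_0=0$, $t_1=q_1=1$ and $c_1=F(x_1)$. For $k=1,2,\dots$:

1. Compute $y_k$ by (5), and take $z_{k+1}\in T_{\alpha_y}(y_k)$.
2. If $F(z_{k+1})\le c_k-\delta\|z_{k+1}-y_k\|^2$, put $k\in\Omega_1$ and set $x_{k+1}=z_{k+1}$.
3. Otherwise put $k\in\Omega_2$, take $v_{k+1}\in T_{\alpha_x}(x_k)$, and choose $x_{k+1}$ by (8).
4. Compute $t_{k+1}$ by (7), and set

$$q_{k+1}=\eta q_k+1,\qquad c_{k+1}=\frac{\eta q_kc_k+F(x_{k+1})}{q_{k+1}}.$$

The stepsizes are either fixed in $(0,1/L)$ or found as in Section 2.1. In the latter case, $F(x)$ in (14) is replaced by $\max\{F(y_k),c_k\}$ for $z_{k+1}$, and by $c_k$ for $v_{k+1}$.

To treat both kinds of iteration at once, define

$$(b_k,p_k)=\begin{cases}(y_k,z_{k+1}),&k\in\Omega_1,\\(x_k,v_{k+1}),&k\in\Omega_2.\end{cases}$$

**Theorem 4** *Let the assumptions of Section 1.1 hold, together with those of Section 2.1 if line search is used. Then the sequences $\{x_k\}$, $\{b_k\}$ and $\{p_k\}$ of Algorithm 2 are bounded. Every accumulation point $x^*$ of $\{b_k\}$ or $\{p_k\}$ satisfies $0\in\hat\partial F(x^*)$. If $\Omega_1$ or $\Omega_2$ is finite, the same is true of every accumulation point of $\{x_k\}$.*

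The four sequences in the second part of [1, Theorem 4] are subsequences of $\{b_k\}$ or $\{p_k\}$, so that theorem is included. The treatment of $c_k$ below is standard [6, 13].

**Proof** Put $\sigma=\delta$ with line search, and $\sigma=\min\{\delta,\frac1{2\alpha_x}-\frac L2\}$ with fixed stepsizes. Suppose that $F(x_k)\le c_k$, as is true for $k=1$. The line search tests are then implied by (14), so they stop with $\alpha\ge\underline\alpha$. The acceptance tests, or Lemma 1 with $u=x=x_k$ for a fixed step in $\Omega_2$, give

$$F(x_{k+1})\le F(p_k)\le c_k-\sigma\|p_k-b_k\|^2.\tag{16}$$

Since $c_{k+1}$ is a convex combination of $c_k$ and $F(x_{k+1})$, we obtain $F(x_{k+1})\le c_{k+1}\le c_k$. By induction, (16) holds for all $k$, and $c_k$ decreases to a finite limit. As $q_k\le1/(1-\eta)$,

$$\sigma\|p_k-b_k\|^2\le c_k-F(x_{k+1})=q_{k+1}(c_k-c_{k+1})\to0.$$

The points $x_k$ and $p_k$ lie in $\{F\le c_1\}$. Hence all three sequences are bounded, and $\{b_k\}$ and $\{p_k\}$ have the same accumulation points.

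Let $x^*$ be one of them. Apply (15) to $(x,p)=(b_k,p_k)$, taking $\underline\alpha=\min\{\alpha_x,\alpha_y\}$ if the stepsizes are fixed. Along a subsequence converging to $x^*$, lower semicontinuity gives

$$F(x^*)\le F(u)+M\|u-x^*\|^2\qquad\text{for all }u.$$

As in Theorem 1, $0\in\hat\partial F(x^*)$. Finally, for all large $k$ we have $x_k=b_k$ if $\Omega_1$ is finite, and $x_{k+1}=p_k$ if $\Omega_2$ is finite. ∎
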